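# Domination analysis of $k$-OPT and construction heuristics for the Quadratic Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Quadratic Traveling Salesman Problem (QTSP) every three consecutive nodes of a tour incur a cost. The domination number of a heuristic is the number of tours that its output is guaranteed to match or beat. For the ordinary TSP on $n$ nodes, 3-OPT has domination number at least $(n-2)!/2$. We show that no fixed exchange size gives a comparable guarantee for the QTSP. For every fixed $k\ge3$, the domination number of $k$-OPT is $(n!)^{k/(k+3)}$ up to a factor $2^{O(n)}$, for asymmetric and for symmetric costs. We also determine the exact exponent when the costs depend on any larger fixed number of consecutive nodes. We then analyze the seven construction heuristics of Fischer et al. for the asymmetric QTSP and answer a question of these authors. For $n\ge4$, Nearest-Neighbor and four other heuristics have domination number 1, while Greedy has domination number 2. For Cheapest-Insert we prove the bounds $(n!)^{1/4-o(1)}$ and $(n!)^{1/3+o(1)}$.

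*Keywords:* Traveling Salesman Problem, Domination analysis, Local search, Construction heuristics

## 1. Introduction

The *Quadratic Traveling Salesman Problem* (QTSP) asks for a cheapest tour when costs are attached to triples of consecutive nodes. Fischer et al. [2] derived it from the task of learning Permuted Markov models of order 2 from DNA sequences. Models of order $r$ lead in the same way to costs on $r+1$ consecutive nodes. These authors adapted seven construction heuristics and the $k$-OPT heuristic from the TSP, and they tested each construction heuristic with and without a subsequent 3-OPT phase. They asked whether their Nearest-Neighbor and Greedy heuristics can return the unique worst tour, as happens for the TSP [6].

This question belongs to *domination analysis* [3,7], which measures a heuristic by the number of tours that are no better than its output. For the TSP there is a sharp division. Nearest-Neighbor and Greedy have domination number 1. In contrast, simple local search reaches a tour of at most average cost [4,8], and such a tour dominates $\Omega((n-2)!)$ tours, see [5,7]. In particular, Punnen, Margot and Kabadi [8] proved that 2-OPT and 3-OPT have domination number at least $(n-2)!/2$.

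We are not aware of an earlier domination analysis for the QTSP. Freezing segments of $r$ nodes turns an instance of order $r$ into an asymmetric TSP on about $n/r$ nodes. So the TSP results give a lower bound of roughly $(n!)^{1/r}$ for 3-OPT, but they give no upper bound with an exponent below 1. Woods and Punnen [10] studied the complexity of searching large QTSP neighborhoods. Local optima that are worse than average are known for other quadratic problems [9].

Our main result determines the domination number of $k$-OPT, up to a factor $2^{O(n)}$, for all fixed $k\ge3$ and $r\ge2$. It has the form $(n!)^{\theta(k,r)}$ with an explicit rational exponent $\theta(k,r)<1$, and $\theta(k,2)=k/(k+3)$. The upper bound is an explicit instance. The lower bound combines many $k$-exchanges into a large family of tours that are far from the local optimum. Table 1 collects the results for the QTSP.

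**Table 1.** Domination numbers for the asymmetric QTSP with arbitrary costs.

| Heuristic | Domination number |
|---|---|
| NN, 2NN, AP, NNP, 2NNP ($n\ge4$) | $1$ |
| GR ($n\ge4$) | $2$ |
| CI | between $(n!)^{1/4-o(1)}$ and $(n!)^{1/3+o(1)}$ |
| $k$-OPT for fixed $k\ge3$, alone or after any of these | $(n!)^{k/(k+3)}\,2^{\pm O(n)}$ |

Section 2 fixes the notation and recalls the heuristics. Section 3 compares local optima with the average tour. We prove the main result in Section 4, treat the construction heuristics in Section 5, and list open questions in Section 6.

## 2. Problem description

### 2.1. Notations

Let $V=\{1,\dots,n\}$. A *tour* is a directed Hamiltonian cycle on $V$, and $T_n$ denotes the tour $(1,2,\dots,n,1)$. Fix an *order* $r\ge2$. A *window* is a sequence of $r+1$ distinct nodes, and an instance $c$ assigns a real cost to every window. The cost of a path, cycle or cycle cover is the total cost of the windows that occur in it as consecutive nodes. The case $r=2$ is the QTSP. An instance is *symmetric* if reversing a window does not change its cost. We write $[E]$ for the 0/1 indicator of a statement $E$.

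A tour $T$ *dominates* a tour $T'$ if $c(T)\le c(T')$. The *domination number* of a heuristic is the minimum number of tours dominated by its output, over all instances on $n$ nodes and all ways of breaking ties.

A tour $T$ is *$k$-optimal* if it dominates every tour with at most $k$ arcs outside $T$. It is *strongly $k$-optimal* if it dominates every tour with at most $k$ undirected edges outside $T$. The second notion allows segments to be reversed and is the usual one for symmetric instances. Identifying a tour with its reverse changes the counts for symmetric instances only by a factor 2.

### 2.2. Heuristics

The $k$-OPT heuristic starts from an arbitrary tour and applies improving exchanges until the tour is $k$-optimal. The construction heuristics of [2] are defined for $r=2$. The *score* of an arc $(u,v)$ is $\min_x c(x,u,v)+\min_x c(u,v,x)$.

- **Cheapest-Insert (CI)** regards an arc of minimum score as a cycle. It then repeatedly chooses the node and the position whose insertion gives the cheapest cycle.
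- **Nearest-Neighbor (NN)** starts from an arc of minimum score, with the first minimum in the score replaced by the mean. It then repeatedly appends the cheapest next node.
- **Two-Directional Nearest-Neighbor (2NN)** may extend the path at either end. It uses the end with the larger gap between the cheapest and the second cheapest extension. Our results hold for both versions of the score.
- **Assignment-Patching (AP)** computes a cheapest cycle cover for the arc costs $\min_w c(u,v,w)$ and patches its cycles together.
- **NNP** and **2NNP** run NN and 2NN, but may close the current path early, start a new one, and finally patch the cycles. A path is closed early only if the two closing triples together cost at most twice as much as the path.
- **Greedy (GR)** repeatedly contracts an arc $a=(x,y)$ of minimum score. The triples $(a,v,w)$, $(u,v,a)$ and $(u,a,w)$ receive the costs $c(y,v,w)$, $c(u,v,x)$ and $c(u,x,y)+c(x,y,w)$. When three nodes remain, GR expands the cheaper of the two tours.

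## 3. Basic results

We first record a benchmark. The algorithm is the method of conditional expectations, used for the TSP in [5], and the count is a routine symmetry argument.

**Proposition 3.1.** *For fixed $r$, a tour of at most average cost can be found in polynomial time. Every such tour dominates at least $(n-1)!/n^{r+1}$ tours.*

**Proof.** Grow a path from node 1, always choosing the next node so that the expected cost of a uniformly random completion is smallest. This expectation never increases. It can be computed in polynomial time, because each of the $n$ windows of the completion is uniformly distributed over at most $n^{r+1}$ possibilities.

By Carathéodory's theorem, the mean of the window incidence vectors of all tours is a convex combination of the vectors of $s\le n^{r+1}$ tours $H_1,\dots,H_s$. The mean is invariant under every permutation $\pi$ of $V$. Hence some $\pi(H_i)$ has at least average cost. For a uniformly random $\pi$, each $\pi(H_i)$ is a uniformly random tour. So at least a fraction $1/s$ of all tours have at least average cost. □

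For the QTSP, local search can miss this benchmark even if it may exchange all arcs but one.

**Proposition 3.2.** *Let $3\le k\le n-1$ and $b=\lceil n/(k+1)\rceil$. There is an asymmetric QTSP instance in which $T_n$ is $k$-optimal, costs more than the average, and dominates at most $2(n-1)!/b!$ tours.*

**Proof.** Put
$$c(u,v,w)=k\,[uv\in T_n,\ vw\notin T_n]-[vw\notin T_n].$$
Then $c(T_n)=0$. A tour with between 1 and $k$ new arcs has an old arc followed by a new one, so its cost is nonnegative. The average cost is
$$\frac{n}{(n-1)(n-2)}\bigl(k(n-3)-(n-2)^2\bigr)<0 .$$
A tour of nonnegative cost with $a$ old arcs satisfies $ka\ge n-a$, so $a\ge b$. Since $b\le n/2$, there are at most $\binom nb(n-b-1)!\le 2(n-1)!/b!$ such tours. □

## 4. The $k$-OPT heuristic

For integers $f\ge0$ and $\rho\ge2$ let
$$W(f,\rho)=f+\rho(\rho-2)+(r+1-\rho)\max\Bigl\{\rho,\Bigl\lceil\frac f{\rho-1}\Bigr\rceil\Bigr\},$$
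and define
$$\theta=\theta(k,r)=\max\Bigl\{\frac f{W(f,\rho)}:\ 3\le\rho\le r+1,\ \ \rho\le f\le k\Bigr\}.\tag{1}$$
Informally, an exchange that works at $\rho$ distant places of a tour and makes $f$ long jumps must create at least $W(f,\rho)$ new windows.

**Theorem 4.1.** *Fix $r\ge2$ and $k\ge3$. There is a constant $C$ such that the following holds for all sufficiently large $n$.*

*(a) Some symmetric instance of order $r$ has a strongly $k$-optimal tour that dominates at most $C^n(n!)^\theta$ tours.*

*(b) In every instance of order $r$, every $k$-optimal tour dominates at least $C^{-n}(n!)^\theta$ tours.*

Strongly $k$-optimal tours are $k$-optimal. So the theorem determines the exponent for both the asymmetric and the symmetric problem.

**Remark 4.2.** Formula (1) gives
$$\theta(k,2)=\frac k{k+3},\qquad \theta(3,r)=\frac1r,\qquad \theta(k,r)=\frac k{k+r^2-1}\ \text{ for } k\ge(r-1)(2r-1).$$
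The first two identities are immediate. For the third, put $s=\rho-1$. Then $W(f,\rho)/f\ge r/s+(s^2-1)/k$, with equality for $s=r$ and $f=k$. The right-hand side is convex in $s$, and the condition on $k$ says that its value at $r-1$ is at least its value at $r$. In all cases $1/r\le\theta<1$.

### 4.1. An instance with a poor local optimum

Measure the distance between two nodes along the undirected cycle $T_n$, and put $D=(k+1)r$. A window is *old* if it occurs in $T_n$ or in its reverse, and *new* otherwise. It is a *jump* if it avoids node 1 and its last node has distance more than $D$ from each of its other nodes. Every jump is new. The exception for node 1 is needed only in Corollary 5.4.

**Lemma 4.3.** *Let $n$ be sufficiently large, and let $T'$ be a tour with at most $k$ undirected edges outside $T_n$. If $T'$ has $f$ jumps and $N$ new windows, then $f\le\theta N$.*

**Proof.** We may assume that $T'$ has a new edge. The common edges of $T_n$ and $T'$ divide $V$ into at most $k$ paths, which we call *segments*. A segment is *long* if it has at least $r$ nodes, and *short* otherwise. Let $\rho\ge1$ be the number of long segments.

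A *zone* is the part of $T_n$ between two consecutive long segments, together with the $r$ nearest nodes of each of them. There are $\rho$ zones, and each has at most $D$ nodes. We define the $\rho$ *passages* of $T'$ in the same way. A passage consists of *pieces*: first $r$ nodes at an end of a long segment, then some short segments, and finally $r$ nodes at an end of a long segment. Consecutive pieces are joined by new edges.

Each piece has at most $r$ nodes, so every window of a passage is new. A window cannot extend beyond both ends of a long segment, so every new window lies in exactly one passage.

Every short segment, and every end of a long segment, belongs to one zone. We label each position of a passage with the zone of its piece. The last position of a jump has a label different from those of its other $r$ positions. In particular, a jump ends with a new edge, and hence $f\le k$.

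Suppose that passage $j$ has $N_j$ windows and $f_j$ jumps, and that the jumps end at the positions $q_1<\dots<q_{f_j}$. Always $N_j\ge r$. Each $q_i$ is the first position of a piece other than the first. Thus, if $f_j\ge1$,
$$N_j\ge r+q_{f_j}-q_1.\tag{2}$$

If $\rho=1$, there are no jumps. If $f<\rho$, then $N\ge\rho r\ge fr$, which suffices because $\theta\ge1/r$. If $f\ge\rho>r+1$, we add the inequalities $N_j\ge r+f_j-1$ and obtain
$$N\ge f+\rho(r-1)\ge W(f,r+1)\ge f/\theta .$$

It remains to consider $2\le\rho\le r+1$ and $f\ge\rho$. We claim that $q_{i+\rho-1}-q_i\ge r$ whenever both positions exist. Otherwise the $\rho+1$ positions $q_i-1,q_i,q_{i+1},\dots,q_{i+\rho-1}$ differ by at most $r$. Of any two of them, the later one ends a jump that contains the earlier one. They would therefore have $\rho+1$ different labels, which is impossible.

Put $t_j=\max\{1,\lceil f_j/(\rho-1)\rceil\}$. The claim and (2) give
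$$N_j\ge r+f_j-1+(t_j-1)(r+1-\rho)=f_j+\rho-2+t_j(r+1-\rho),\tag{3}$$
and this also holds for $f_j=0$. Summing over the passages yields $N\ge W(f,\rho)$. For $\rho\ge3$ we conclude by (1). For $\rho=2$ we use $W(f,2)\ge rf$. □

**Proof of Theorem 4.1(a).** Put $\eta=\theta+1/n$ and
$$c_0(\omega)=\begin{cases}0,&\omega\text{ is old},\\ \eta-1,&\omega\text{ is a jump},\\ \eta,&\text{otherwise.}\end{cases}\tag{4}$$
Then $c_0(T_n)=0$, and each tour in Lemma 4.3 has cost $\eta N-f\ge N/n\ge0$.

Any tour with $c_0(T')\ge0$ has at most $\theta n+1$ jumps. We count these tours by listing their nodes, starting from node 1. There are at most $n^r$ choices for the next $r$ nodes, and at most $2^n$ choices for the set of later positions at which a jump ends. At such a position there are at most $n$ choices. At any other later position the node is within distance $D$ of one of its $r$ predecessors, which leaves at most $2Dr$ choices. The number of tours is therefore at most
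$$n^{r+1}(4Dr)^n\,n^{\theta n}=2^{O(n)}(n!)^\theta.\tag{5}$$

Finally, let $c(\omega)=c_0(\omega)+c_0(\bar\omega)$, where the bar denotes reversal. This instance is symmetric, and $c(T')=c_0(T')+c_0(\overline{T'})$. Hence $T_n$ is strongly $k$-optimal. If $T_n$ dominates $T'$, then $T'$ or its reverse is counted in (5). □

### 4.2. A matching lower bound

**Proof of Theorem 4.1(b).** Let $T$ be a $k$-optimal tour, let $(f,\rho)$ attain the maximum in (1), and write $W=W(f,\rho)$.

*Step 1: a pattern.* We choose positive integers $f_j$, $j\in\mathbb Z_\rho$, none divisible by $\rho$, such that
$$\sum_j f_j=f,\qquad \sum_j\Bigl\lceil\frac{f_j}{\rho-1}\Bigr\rceil=\max\Bigl\{\rho,\Bigl\lceil\frac f{\rho-1}\Bigr\rceil\Bigr\}.\tag{6}$$
If $f\le\rho(\rho-1)$, we take all $f_j$ in $\{1,\dots,\rho-1\}$. Otherwise we take $f_0=f-(\rho-1)^2\ge\rho$ and $f_j=\rho-1$ for $j\ne0$. If $\rho$ divides this $f_0$, we move $\rho-1$ units from $f_0$ to $f_1$. Their residues then become $1$ and $-2$, which are nonzero because $\rho\ge3$.

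For each $j$ we introduce abstract pieces $P_{j,0},\dots,P_{j,f_j}$. The first and the last have size $r$. An *inner* piece $P_{j,i}$, $0<i<f_j$, has size $r+2-\rho$ if $\rho-1$ divides $i$, and size 1 otherwise. Thus any $\rho-1$ consecutive inner pieces have total size $r$. By (6) and the identity in (3), all inner pieces together have size $W-\rho r$.

Since $f_j\not\equiv0$ and $2\not\equiv0\pmod\rho$, there is a permutation $\pi_j$ of $\mathbb Z_\rho$ with $\pi_j(0)=j$ and $\pi_j(f_j)=j-2$. We give $P_{j,i}$ the *color* $\pi_j(i\bmod\rho)$. This ensures the following property.

(∗) Two pieces of the same color in $P_{j,0},\dots,P_{j,f_j}$ are separated by pieces of total size at least $r$.

*Step 2: copies of the pattern in $T$.* Let $m=\lfloor(n-2r\rho^2)/W\rfloor$. We cut $T$ into consecutive paths
$$L_{0,0},B_{0,0},\dots,L_{0,m-1},B_{0,m-1},\ L_{1,0},B_{1,0},\ \dots,\ L_{\rho-1,m-1},B_{\rho-1,m-1}.$$
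The *block* $B_{z,a}$, which may be empty, is divided into one subpath for each inner piece of color $z$, of the size of that piece. We call this subpath *copy $a$* of the piece. The *link* $L_{z,a}$ has $r$ nodes if $a\ne0$. The $\rho$ *special* links $L_{z,0}$ take the remaining nodes, at least $2r\rho$ each.

Copy $a$ of $P_{j,0}$ consists of the $r$ nodes before $B_{j,a}$. Copy $a$ of $P_{j,f_j}$ consists of the $r$ nodes after $B_{j-2,a}$. A *route of type $j$* is the concatenation of one copy of each of $P_{j,0},\dots,P_{j,f_j}$. Let $\mu_j$ be its expected cost when these copies are chosen independently and uniformly.

Let $\gamma_{z,a}$ be the cost of the subpath of $T$ formed by $B_{z,a}$ and the $r$ nodes on either side. Let $\gamma$ be the total cost of the windows inside links. No window extends beyond both ends of a link, so
$$c(T)=\gamma+\sum_{z,a}\gamma_{z,a}.$$

*Step 3: the use of $k$-optimality.* Choose one index $a_z$ for each color $z$. Form one route of each type, using copy $a_z$ of every piece of color $z$. Replace the $\rho$ subpaths around the blocks $B_{z,a_z}$ by these routes.

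The route of type $j$ ends just after $B_{j-2,a_{j-2}}$, and from there $T$ leads to the route of type $j-1$. So the result is a tour with at most $f\le k$ new arcs. Hence the routes together cost at least $\sum_z\gamma_{z,a_z}$.

Now choose the $a_z$ independently and uniformly. By (∗), the pieces met by any one window have different colors, so their copies are independent. The route of type $j$ therefore has expected cost $\mu_j$. We obtain $\sum_j\mu_j\ge\frac1m\sum_{z,a}\gamma_{z,a}$, that is,
$$\gamma+m\sum_j\mu_j\ge c(T).\tag{7}$$

*Step 4: many cycle covers.* We regard the copy indices as elements of $\mathbb Z_m$. Put $g=\gcd(2,\rho)$, and let $\varepsilon_j=1$ for $0\le j<g$ and $\varepsilon_j=0$ otherwise. A *system* $\sigma$ consists of arbitrary permutations $\sigma_{j,i}$ of $\mathbb Z_m$, for $j\in\mathbb Z_\rho$ and $0\le i<f_j$. There are $(m!)^f$ systems. We complete a system by setting
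$$\sigma_{j,f_j}(s)=\sigma_{j-2,0}(s+\varepsilon_j)-1.\tag{8}$$
For $s\in\mathbb Z_m$, let $(j,s)$ denote the route of type $j$ that uses copy $\sigma_{j,i}(s)$ of $P_{j,i}$ for every $i$. Every copy of every piece is used exactly once. So these routes and the links form a cycle cover $F_\sigma$, whose cost is $\gamma$ plus the costs of the routes.

We claim that $F_\sigma$ has an odd number of cycles and that each of them contains a special link. The permutation $\tau(j,s)=(j-2,s+\varepsilon_j)$ has $g$ cycles, each consisting of all routes of certain types. Let $\kappa$ be the $\rho$-cycle that sends the route starting in $L_{z,0}$ to the route starting in $L_{z+1,0}$, for every $z$. By (8), the successor of a route in $F_\sigma$ is given by $\kappa\circ\tau$.

A cycle of $\kappa\circ\tau$ that avoids the routes moved by $\kappa$ would be a cycle of $\tau$. But every cycle of $\tau$ contains such a route. So each cycle of $F_\sigma$ contains a special link. Comparing signs shows that the number of cycles has the parity of $g+\rho-1$, which is odd. This proves the claim.

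*Step 5: patching without lowering the cost.* In each special link we fix $\rho$ disjoint subpaths of $2r$ nodes and call their middle arcs *spare*. While there is more than one cycle, we take unused spare arcs from three different cycles. We name them $(u_1,v_1),(u_2,v_2),(u_3,v_3)$ in their cyclic order on $T$ and replace them by
$$(u_1,v_2),\quad(u_2,v_3),\quad(u_3,v_1).$$
This merges the three cycles. There are fewer than $\rho$ such steps. The nodes of a special link stay in one cycle, so each step uses at most one of its spare arcs, and we never run out.

The same replacement, applied to $T$, gives a tour. Since $k\ge3$, it does not lower the cost of $T$. The change in cost depends only on the three subpaths of $2r$ nodes, which are the same in $T$ and in the current cover. We thus obtain a tour $T_\sigma$ with $c(T_\sigma)\ge c(F_\sigma)$. No route contains a spare arc, so $T_\sigma$ contains all routes of $\sigma$.

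*Step 6: counting.* We partition the systems into small classes with a known mean cost, as is done with the solutions of other problems in [1,5,9]. Two systems are in the same class if one arises from the other by adding a constant to each of its $f$ permutations. Every class has $m^f$ members.

The copies in route $(j,s)$ are selected by the distinct permutations $\sigma_{j,0},\dots,\sigma_{j,f_j-1}$ and $\sigma_{j-2,0}$. For a uniformly random member of a class, they are therefore independent and uniform. So the mean of $c(F_\sigma)$ over the class is the left-hand side of (7). Hence every class contains a system with $c(T_\sigma)\ge c(T)$.

The tour $T_\sigma$ determines the set of routes and the action of $\tau$ on it. Once we specify which routes are named $(j,0)$ for $0\le j<g$, all names are determined, and so is $\sigma$. Thus at most $m^2$ systems give the same tour, and $T$ dominates at least $(m!)^f/m^{f+2}$ tours. Since $m=n/W-O(1)$ and $f/W=\theta$, this is at least $2^{-O(n)}(n!)^\theta$. □

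## 5. Construction heuristics for QTSP

In this section $r=2$ and the costs may be asymmetric. Two instances are *equivalent* if their tour costs differ by a constant. Equivalent instances rank the tours in the same way, but the heuristics can behave very differently on them. Let $\hat T_n=(1,\dots,n-2,n,n-1,1)$.

**Lemma 5.1.** *Let $n\ge4$ and $0\le c\le1$. There are nonnegative instances $c'$ and $c''$, both equivalent to $c$, with the following properties.*

*(a) NN, 2NN, NNP and 2NNP return $T_n$ on $c'$, and AP returns $T_n$ on $c''$.*

*(b) On $c'$, GR returns the cheaper of $T_n$ and $\hat T_n$.*

*(c) On $c'$, CI starts with $(1,2)$ and inserts $3,\dots,n$ in this order, each at a position that is cheapest for $c$.*

**Proof.** Put $K=n(3n+1)$, $M=2^{n+3}K$ and
$$c'(u,v,w)=c(u,v,w)+3w+2^vK+M\,[w=1].$$
On any cycle, the sum of the added terms depends only on the node set. So $c'$ is equivalent to $c$. The terms $c+3w$ of at most $n$ triples sum to at most $K$.

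Suppose that GR has contracted exactly the path $P=(1,\dots,j)$, where $1\le j\le n-3$. The score of an arc is a sum of original triples, one centered at each original node in its two ends. Hence $(P,j+1)$ has score at most $K+(2^{j+2}-2)K<2^{j+2}K$. The arc $(j+1,P)$ has score at least $M$. Every other arc has an end $v\ge j+2$ and score at least $2^{j+2}K$. So GR contracts $(P,j+1)$, and (b) follows by induction. The case $j=1$ also shows that $(1,2)$ is the unique starting arc for both versions of the score.

If CI has built a cycle on $\{1,\dots,j\}$, the term $2^vK$ forces it to insert $j+1$ next. The added terms do not depend on the position. This proves (c).

Consider the path $(1,\dots,j)$ with at least two nodes remaining. Appending $j+1$ is cheapest by a margin of at least 2, whereas the costs of prepending a node differ by at most 1. So NN and 2NN append $j+1$. The last node gives the same tour at either end. Closing a path costs at least $M$, and the path costs at most $K+2^{n+1}K<M/2$. So NNP and 2NNP never close a path early.

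For AP put
$$c''(u,v,w)=c(u,v,w)+2[uv\notin T_n]+2[vw\in T_n].$$
Every tour becomes more expensive by $2n$. Since $n\ge4$, the value $\min_w c''(u,v,w)$ is at most 1 on the arcs of $T_n$. It is at least 2 on all other arcs. Hence $T_n$ is the unique cheapest cycle cover. □

The next theorem answers the question of [2], positively for NN and negatively for GR.

**Theorem 5.2.** *For the asymmetric QTSP with $n\ge4$, the heuristics NN, 2NN, AP, NNP and 2NNP have domination number 1, and GR has domination number 2. Each value is attained on infinitely many nonnegative instances.*

**Proof.** Take any instance with a unique worst tour, for example the indicator function of the triples of a tour. Rename the nodes so that this tour is $T_n$, rescale the costs to $[0,1]$, and apply Lemma 5.1(a).

Contraction preserves the costs of the remaining tours. So the output of GR dominates both of its final candidates. Conversely, let $c$ be 1 on the triples of $T_n$ and $\hat T_n$, and less than 1 but nonnegative elsewhere. A tour of cost $n$ must contain the path $(1,\dots,n-2)$, so it is $T_n$ or $\hat T_n$. Now apply Lemma 5.1(b). □

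For the TSP, insertion at a cheapest position dominates $\Omega((n-2)!)$ tours, see [7]. For the QTSP a much weaker factorial guarantee remains.

**Theorem 5.3.** *For the asymmetric QTSP, the domination number of CI is at least $(n!)^{1/4-o(1)}$ and at most $2^{O(n)}(n!)^{1/3}$.*

**Proof.** For the lower bound, number the nodes in the order of insertion and let $C_j$ be the cycle on the first $j$ nodes. Fix $0<\delta<1/4$, and put $q=\lfloor(1/4-\delta)n\rfloor$ and $p=n-q$. For $j>p$, call an arc of $C_p$ *intact for $j$* if both of its ends have the same neighbors in $C_{j-1}$ as in $C_p$. Each insertion spoils at most three arcs of $C_p$.

We choose node-disjoint arcs $e_n,e_{n-1},\dots,e_{p+1}$ of $C_p$, in this order, such that $e_j$ is intact for $j$. The number of choices for $e_j$ is at least
$$p-3(j-1-p)-3(n-j)=n-4q+3\ge4\delta n .$$
Insert each node $j>p$ into the arc $e_j$ of $C_p$. The arcs are node-disjoint, so the changes in cost add up. The change caused by $j$ equals the change caused by inserting $j$ into $e_j$ in $C_{j-1}$. By the rule of CI, this is at least $c(C_j)-c(C_{j-1})$. So $C_n$ dominates at least $(4\delta n)^q$ tours, and $\delta$ can be taken arbitrarily small.

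For the upper bound, let $3\le j\le n$ and $1\le i<j$. Let $C_{j,i}$ arise from the cycle $(1,\dots,j-1,1)$ by inserting $j$ after $i$. Give cost 0 to the triples of the cycles $C_{j,j-1}$, cost 1 to all other triples of the cycles $C_{j,i}$, and cost $-n$ to the remaining triples. For $i\le j-2$, the cycle $C_{j,i}$ contains the triple $(i,j,i+1)$ of cost 1. After rescaling, Lemma 5.1(c) therefore makes CI return $T_n$.

A tour dominated by $T_n$ has no triple of cost $-n$. So each of its triples $(u,v,w)$ that avoids node 1 satisfies one of the following conditions:

- $u$ is the largest of the three nodes and $w=v+1$;
- $v$ is the largest and $w=u+1$;
- $w$ is the largest and $v=u+1$.

Call the triple *free* if $v=u+1$ and $w>v+1$. In a triple that is not free, $w$ is determined by $u$ and $v$. List the tour starting from node 1. A free triple $(u,u+1,w)$ is followed, as far as the list continues, by $(u+1,w,u+2)$ and $(w,u+2,u+3)$, which are not free. So at most $n/3$ triples are free, and $T_n$ dominates at most $n^2\,2^n\,n^{n/3}$ tours. □

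Finally, none of these starting tours improves the exponent of $k$-OPT.

**Corollary 5.4.** *Fix $k\ge3$. For the asymmetric QTSP, each of the seven construction heuristics followed by $k$-OPT has domination number $(n!)^{k/(k+3)}\,2^{\pm O(n)}$.*

**Proof.** The lower bound is Theorem 4.1(b). For the upper bound, let $c_1$ arise from (4) by raising the cost of the reversed triples of $T_n$ to $\eta$. Then $T_n$ is still strongly $k$-optimal, and the count (5) still applies. It suffices to show that each heuristic returns $T_n$ on the instance obtained from $c_1$ by rescaling and applying Lemma 5.1.

For five of the heuristics this is part (a) of that lemma. The tour $\hat T_n$ has three arcs outside $T_n$ and has a new window. So $c_1(\hat T_n)\ge c_0(\hat T_n)>0$, which settles GR.

For CI, the cycle $C_{j,j-1}$ costs at most $2\eta$. Let $i\le j-2$. The triples of $C_{j,i}$ centered at $i$, $j$ and $i+1$ do not occur in $T_n$, and the only possible jump is $(i-1,i,j)$. If there is no jump, $C_{j,i}$ costs at least $3\eta$. If there is one, the triples centered at $j-1$ and $1$ are two further triples outside $T_n$. The cost is then at least $5\eta-1$, which exceeds $2\eta$ because $\eta>1/2$. Hence CI always inserts $j$ after $j-1$. □

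## 6. Summary and future research

We have determined the exponent of the domination number of $k$-OPT for every fixed $k\ge3$ and every fixed order $r\ge2$. For the QTSP, the combinations with 3-OPT tested in [2] guarantee only about the square root of the number of tours. Every fixed $k$ falls short of the polynomial algorithm of Proposition 3.1 by a positive power of $n!$.

Several questions remain open. Our bounds for Cheapest-Insert do not match, and its exponent could lie anywhere between $1/4$ and $1/3$. For $k$ growing with $n$, Proposition 3.2 gives an upper bound, but we have no matching lower bound. Finally, our examples use unrestricted costs. It would be interesting to know whether angular-metric costs, or the likelihoods of Permuted Markov models, force a larger exponent.

## References

[1] A. Ćustić, A.P. Punnen, Average value of solutions of the bipartite quadratic assignment problem and linkages to domination analysis, arXiv:1512.02709.

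[2] A. Fischer, F. Fischer, G. Jäger, J. Keilwagen, P. Molitor, I. Grosse, Exact algorithms and heuristics for the Quadratic Traveling Salesman Problem with an application in bioinformatics, Discrete Applied Mathematics 166 (2014) 97–114.

[3] F. Glover, A.P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms, Journal of the Operational Research Society 48 (1997) 502–510.

[4] L.K. Grover, Local search and the local structure of NP-complete problems, Operations Research Letters 12 (1992) 235–243.

[5] G. Gutin, A. Yeo, Polynomial approximation algorithms for the TSP and the QAP with a factorial domination number, Discrete Applied Mathematics 119 (2002) 107–116.

[6] G. Gutin, A. Yeo, A. Zverovich, Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP, Discrete Applied Mathematics 117 (2002) 81–86.

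[7] G. Gutin, A. Yeo, A. Zverovitch, Exponential neighborhoods and domination analysis for the TSP, in: G. Gutin, A.P. Punnen (Eds.), The Traveling Salesman Problem and its Variations, Kluwer, 2002 (Chapter 6).

[8] A.P. Punnen, F. Margot, S. Kabadi, TSP heuristics: domination analysis and complexity, Algorithmica 35 (2003) 111–127.

[9] A.P. Punnen, P. Sripratak, D. Karapetyan, Average value of solutions for the bipartite boolean quadratic programs and rounding algorithms, Theoretical Computer Science 565 (2015) 77–89.

[10] B.D. Woods, A.P. Punnen, A class of exponential neighbourhoods for the quadratic travelling salesman problem, arXiv:1705.05393.
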